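# The Planar Steiner Forest Problem with Terminals on Few Faces: Exact Formulations and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Steiner forest problem differs from the Steiner tree problem in that a solution must decide which of the $K$ terminal sets share a component. We determine what this decision costs in $n$-node plane graphs whose terminals lie on $k$ faces. We give a linear program of size $(2K)^{O(k)}n^{O(\sqrt k)}$ that is exact for all non-negative edge costs, and an algorithm with a running time of the same form. The exponent of $K$ is optimal up to a constant factor: for every large fixed $k$, there are arbitrarily large instances on which every exact, cost-independent linear or semidefinite formulation has size $n^{\Omega(k)}$. Under the Exponential Time Hypothesis, no algorithm runs in time $f(k)n^{o(k/\log k)}$, even for unit costs. Hence the square-root exponent known for Steiner trees extends to $K\le n^{1/\sqrt k}$ terminal sets, but not to Steiner forests in general.

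**Keywords and phrases** Steiner forest, planar graphs, extended formulations, parameterized complexity

## 1 Introduction

In the Steiner forest problem we are given a graph with edge costs and terminal sets $T^1,\dots,T^K$. We seek a cheapest forest in which each terminal set is connected. For $K=1$ this is the Steiner tree problem. If we were told which terminal sets share a component of an optimum forest, only Steiner tree problems would remain.

Schmidt, Zey and Margot [22] identify this missing information as the reason why good formulations for trees become weak for forests. Building on Magnanti and Raghavan [14], they let the linear program (LP) choose the components. Their relaxation is solvable in polynomial time and strong in experiments, but it is not exact. An exact method can try all $2^K$ unions of terminal sets. How much of this overhead is necessary?

We answer this question for a classical tractable case of the Steiner tree problem: plane graphs with all terminals on $k$ faces. Here Erickson, Monma and Veinott [5] compute Steiner trees in time $n^{O(k)}$. Kisfaludi-Bak, Nederlof and van Leeuwen [11] improve this to $2^{O(k)}n^{O(\sqrt k)}$ and show that the square root is optimal under the Exponential Time Hypothesis (ETH).

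| | upper bound | lower bound |
|---|---|---|
| $K=1$ [11] | time $2^{O(k)}n^{O(\sqrt k)}$ | no time $f(k)n^{o(\sqrt k)}$ (ETH) |
| any $K$, from [5, 11] | time $n^{O(k)}$ or $2^{O(K+k)}n^{O(\sqrt k)}$ | as for $K=1$ |
| any $K$, this paper | time and LP size $(2K)^{O(k)}n^{O(\sqrt k)}$ | no time $f(k)n^{o(k/\log k)}$ (ETH); LP and SDP size $n^{\Omega(k)}$ |

**Table 1** Worst-case bounds for plane graphs with terminals on $k$ faces.

**Our contribution.** We construct an exact LP of size $(2K)^{O(k)}n^{O(\sqrt k)}$ and a corresponding algorithm (Theorem 4). The point is that the LP need not choose among all possible components. After we add to a component the parts of the forest that hang off it along a single face, only $(2K)^{O(k)}$ possibilities for its terminals remain.

We then show that forests are harder than trees in this setting. Under the ETH, the exponent of the running time must be almost linear in $k$ (Theorem 8). Without any complexity assumption, exact cost-independent linear and semidefinite (SDP) formulations need a linear exponent (Theorem 9). So the worst-case size of an exact LP is $n^{\Theta(k)}$ for forests, while it is at most $2^{O(k)}n^{O(\sqrt k)}$ for trees. Both lower bounds come from one gadget, which expresses an arbitrary binary relation with the terminals of a single face.

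A variant of the LP applies to non-planar graphs. It has polynomial size if only bounded sets of terminals can be split between two disjoint trees in every possible way (Theorem 5). This includes a fixed number of faces on a fixed surface.

**Related work.** We do not claim polynomial solvability for fixed $k$ in the plane as new. The method of [5] handles fixed-charge flows. A Steiner forest instance becomes such a flow problem if the terminals get supplies whose only vanishing sums are over unions of terminal sets.

Our dynamic program descends from those of [4, 5, 11], and the width bound in Lemma 2 is essentially that of [11]. Turning a dynamic program into an LP is the technique of Martin, Rardin and Campbell [15]. Groenland, Nederlof and Koana [9] extend the one-face Steiner tree algorithm in another direction, by excluding a rooted $K_4$ minor. Aprile et al. [1] enumerate the ways in which two connected node sets split the terminals, for a problem in integer programming.

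Bateni, Hajiaghayi and Marx [2] show that the Steiner forest problem is NP-hard at treewidth 3. We borrow their idea of two hub nodes that a cheap forest must keep apart. Pilipczuk et al. [17] exclude, under the ETH, planar Steiner forest algorithms that are subexponential in the solution size. Neither result excludes time $2^{O(k)}n^{O(\sqrt k)}$. On general graphs, a relative [3] of the relaxation in [22] was recently shown to have integrality gap below 2 [24].

**Notation.** The graph $G=(V,E)$ is connected and simple, $n=|V|$, and $[m]=\{1,\dots,m\}$. Costs $c\in\mathbb R^E_{\ge0}$ are non-negative.

**The Steiner forest problem.** The terminal sets are disjoint and have at least two elements each. Their union is $\mathfrak T$. An edge set is *feasible* if it connects each $T^\ell$, and $\mathrm{OPT}(c)$ is the least cost of a feasible set. A subset of $\mathfrak T$ is *closed* if it is a union of terminal sets.

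A *linear formulation* of size $r$ is a polyhedron in variables $(x,y)$, with $x\in\mathbb R^E$, given by equations and $r$ inequalities. A *semidefinite formulation* of size $r$ has one linear matrix inequality of order $r$ instead, and so includes the linear case. A formulation may depend on $G$ and the terminal sets, but not on $c$. It is *exact* if its projection onto $x$ contains the incidence vector of every minimal feasible forest, and all its points satisfy $c^Tx\ge\mathrm{OPT}(c)$ for all $c\ge0$.

In Sections 2 and 3 we assume that all terminals are leaves. To achieve this, attach a new leaf to each terminal by an edge of cost zero and make the leaf the terminal. In an embedded graph, place the leaf in one of the $k$ given faces. Projecting out the new edges preserves exactness.

## 2 Describing the components of a planar forest

Let $G$ be a plane graph with all terminals on $k$ faces. In each of these faces, draw a closed curve through its terminals that bounds an empty open disc. The cyclically ordered terminals on this curve form a *ring*. We write $t^+$ for the successor of $t$ and call the piece of the curve from $t$ to $t^+$ a *ring edge*. Ring edges are used only in the analysis.

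A *run* is a non-empty set of consecutive terminals of one ring, possibly the whole ring. For $X\subseteq\mathfrak T$ put
$$\|X\|:=|\{t\in\mathfrak T : \text{exactly one of } t,t^+ \text{ lies in } X\}|.$$
A run has $\|X\|\le2$. Both $\|X\cup X'\|$ and $\|X\setminus X'\|$ are at most $\|X\|+\|X'\|$.

Fix a minimal feasible forest $F$. Let $Q$ be the graph whose nodes are the trees of $F$, where two trees are adjacent if a ring edge joins them. Choose a rooted spanning tree in each component of $Q$. This defines children and descendants among the trees of $F$.

For a tree $C$, let $Y_C$ consist of the terminals of $C$ and of all its descendants. This set is closed. A child $C'$ of $C$ is *flat* if $Y_{C'}$ meets only one ring, and *deep* otherwise. There can be many flat children, but the deep ones have a short joint description.

► **Lemma 1.** *Let $C$ be a tree of $F$.*

*(a) The set $Y_C$ meets every ring in a run or not at all. In particular, $\|Y_C\|\le2k$.*

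*(b) The deep children $C_1,\dots,C_r$ of $C$ satisfy $\sum_j\|Y_{C_j}\|\le8k$.*

**Proof.** (a) The tree $C$, its descendants and the ring edges between them form a connected graph $A_C$. The other trees in the same component of $Q$ form, in the same way, a graph $B$ that is connected or empty. The two graphs are disjoint. Every ring that meets $Y_C$ has all its terminals in $A_C\cup B$.

If the claim fails, some ring has terminals $a,b,a',b'$ in this cyclic order with $a,a'\in A_C$ and $b,b'\in B$. Take an $a$-$a'$-path in $A_C$ and a $b$-$b'$-path in $B$. Close both by chords through the disc of the ring. We obtain two closed curves in the plane that cross exactly once, which is impossible.

(b) Assume $r\ge1$. Put a new node into each disc and join it to the terminals of its ring. Contract $C$ and each $A_{C_j}$. Keep one edge from $A_{C_j}$ to $C$, and one from $A_{C_j}$ to the node of each ring that $Y_{C_j}$ meets. Let $e$ be the number of edges of the second kind. Since the children are deep, $e\ge2r$.

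The resulting graph is simple, planar and bipartite, with at most $r+k+1$ nodes. Hence $e+r\le2(r+k+1)-4$. This gives $e\le r+2k\le e/2+2k$, so $e\le4k$. By (a), $\sum_j\|Y_{C_j}\|\le2e$. ◀

Next we decompose a single tree $C$. Two terminals of $C$ are *neighbours* if they are consecutive among the terminals of $C$ on some ring. Let $U_C$ be the simple graph obtained from $C$ by joining all distinct neighbours. It is planar, since the new edges can be drawn along the rings. For $S\subseteq E(U_C)$, let $\partial S$ be the set of nodes incident with an edge of $S$ and with an edge of $E(U_C)\setminus S$. Put
$$w:=18\lfloor\sqrt k\rfloor+20.$$

► **Lemma 2** (cf. [11])**.** *The set $E(U_C)$ can be split recursively into two parts, down to single edges, so that every set $S$ that occurs has $|\partial S|\le w$.*

**Proof.** It suffices to show that $U_C$ has branchwidth at most $w$. A planar graph without a $g\times g$ grid minor has treewidth at most $6g-5$ [20], and hence branchwidth at most $6g-4$ [18]. Put $h=\lfloor\sqrt k\rfloor+1$ and $g=3h+1$, so that $6g-4=w$.

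Suppose that $U_C$ has a $g\times g$ grid minor. Consider the $h^2>k$ squares $\{3i-1,3i\}\times\{3j-1,3j\}$ with $i,j\in[h]$. The four branch sets of a square together contain a cycle of $U_C$. Since $C$ is a tree, this cycle contains a terminal. So two different squares contain terminals of the same ring.

Joining these two terminals through the disc keeps $U_C$ planar. Thus the grid stays planar after adding an edge between two different squares. But the grid is a subdivision of a 3-connected graph and has a unique embedding. In that embedding, nodes of different squares share no face, a contradiction. ◀

## 3 An exact LP formulation for the Steiner forest problem

The formulation is defined for any graph and has two parameters. The first is a family $\mathfrak X$ of subsets of $\mathfrak T$ that contains $\emptyset$, $\mathfrak T$ and all singletons. The second is an integer $b\ge2$.

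A *state* is a pair $(X,\pi)$, where $X\in\mathfrak X$ and $\pi$ is a partition of a possibly empty set of at most $b$ nodes. An edge set $H$ *serves* $(X,\pi)$ if

- $H$ connects the nodes of each block of $\pi$, and
- for each $t\in X$, either $H$ connects $t$ to a node of $\pi$, or $H$ connects the whole terminal set of $t$.

The set $E$ serves every state. An edge set serves the *goal* $s^*:=(\mathfrak T,\emptyset)$ if and only if it is feasible.

A *rule* has at most two premises and one conclusion, all of which must be states. There are four kinds.

- **Start.** From no premise, conclude $(\emptyset,\emptyset)$, or conclude $(\{v\}\cap\mathfrak T,\{\{v\}\})$ for a node $v$.
- **Edge.** From no premise, conclude $(\emptyset,\{\{i,j\}\})$ for an edge $e=\{i,j\}$. We call this rule $\rho_e$.
- **Join.** From $(X_1,\pi_1)$ and $(X_2,\pi_2)$, conclude $(X_1\cup X_2,\pi)$. Here $\pi$ arises by repeatedly merging intersecting blocks of $\pi_1$ and $\pi_2$, and then deleting any nodes without emptying a block.
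- **Release.** From $(X,\pi)$, where $X$ is closed and $\pi$ has one block, conclude $(X,\emptyset)$.

Let $a_{s\rho}$ be the number of times that $s$ is the conclusion of $\rho$ minus the number of times that it is a premise. With one variable $y_\rho$ per rule, the formulation $\mathfrak L(\mathfrak X,b)$ is
$$\sum_\rho a_{s\rho}\,y_\rho=\begin{cases}1&\text{if } s=s^*\\0&\text{otherwise}\end{cases}\qquad\text{for all states } s,\tag{1a}$$
$$x_e\ge y_{\rho_e}\quad\text{for all } e\in E,\qquad y\ge0.\tag{1b}$$

A *derivation* of a state is a finite tree of rule applications that ends in this state. It *uses* $e$ once for each application of $\rho_e$. Counting the applications in a derivation of $s^*$ gives a solution of (1a).

► **Lemma 3.** *The edges used by a derivation serve the derived state. Every $(x,y)\in\mathfrak L(\mathfrak X,b)$ satisfies $c^Tx\ge\mathrm{OPT}(c)$ for all $c\ge0$.*

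**Proof.** The empty set serves the conclusion of a start rule, and $\{e\}$ serves that of $\rho_e$. If $H_1$ and $H_2$ serve the premises of a join, then $H_1\cup H_2$ serves its conclusion, because each deleted node is connected to a remaining one.

Let $H$ serve the premise of a release, and let $T^\ell\subseteq X$. Either $H$ connects $T^\ell$, or it connects every terminal of $T^\ell$ to the single block. In both cases $H$ connects $T^\ell$. Since $X$ is closed, $H$ serves the conclusion. The first claim follows by induction.

Let $\varphi(s)$ be the least cost of a set serving $s$. We have shown that $\sum_s a_{s\rho}\varphi(s)$ is at most $c_e$ for $\rho=\rho_e$, and at most $0$ for all other rules. Multiplying (1a) by $\varphi(s)$ and summing gives
$$\mathrm{OPT}(c)=\varphi(s^*)=\sum_\rho y_\rho\sum_s a_{s\rho}\varphi(s)\le\sum_e c_ey_{\rho_e}\le c^Tx.\qquad◀$$

**Strength of the formulation.** By Lemma 3, the formulation is exact if every minimal feasible forest $F$ has a derivation of $s^*$ that uses only edges of $F$, each at most once. For plane graphs we choose
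$$\mathfrak X^{pl}:=\{Y\cap Z : Y,Z\subseteq\mathfrak T,\ Y\text{ closed},\ \|Y\|\le10k,\ \|Z\|\le2w\}.$$
The set $Y$ describes a component together with its flat children. The set $Z$ describes the part that has been built so far.

► **Theorem 4.** *Let $G$ be a plane graph with $K$ terminal sets whose terminals lie on $k$ given faces. Then $\mathfrak L(\mathfrak X^{pl},w+1)$ is exact and has $(2K)^{O(k)}n^{O(\sqrt k)}$ variables and constraints. The formulation can be constructed, and an optimum forest for any $c\ge0$ can be found, with $(2K)^{O(k)}n^{O(\sqrt k)}$ operations.*

**Proof.** *Size.* Pick one representative in each terminal set. A closed set $Y$ is determined by the representatives it contains. Restricting the rings to the representatives does not increase the number of places where membership in $Y$ changes. So if $\|Y\|\le10k$, then $Y$ is determined by at most $10k$ of $K$ places and one bit per ring. This leaves at most $2^k(K+1)^{10k}$ sets.

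In the same way, there are at most $2^k(n+1)^{2w}$ sets $Z$. There are $n^{O(w)}$ partitions $\pi$, and the number of rules is polynomial in the number of states. All these objects can be listed within the stated bound.

*Exactness.* Let $F$ be a minimal feasible forest, with the notation of Section 2. We show, from the leaves upwards, that $(Y_C,\emptyset)$ has a derivation that uses each edge of $C$ and its descendants once, and no other edge.

Let $P$ be the set of terminals of $C$. Let $Y$ be the union of $P$ and the sets $Y_{C'}$ of the flat children. It is closed, and it arises from $Y_C$ by removing the sets of the deep children. By Lemma 1, $\|Y\|\le10k$.

*Step 1: the flat children.* For a flat child $C'$, the set $Y_{C'}$ is a run. A ring edge joins this run to some $t\in P$, and we assign $C'$ to one such $t$. Let $I_t$ consist of $t$ and the at most two runs assigned to it. The sets $I_t$ are runs that partition $Y$. We derive $(I_t,\{\{t\}\})$ by joining the start state of $t$ with the states $(Y_{C'},\emptyset)$. All sets in this step are runs and so belong to $\mathfrak X^{pl}$.

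*Step 2: the tree $C$.* Fix a node $v_0$ of $C$. For each set $S$ from Lemma 2, define the following objects.

- $C_S$ is the subgraph formed by the edges of $C$ in $S$.
- $P_S$ is the set of terminals in $C_S$, and $X_S=\bigcup_{t\in P_S}I_t$.
- $W_S=(\partial S\cup\{v_0\})\cap V(C_S)$, and $\pi_S$ is the partition of $W_S$ by the components of $C_S$.

We first check that $X_S\in\mathfrak X^{pl}$. On each ring that meets $P$, enlarge the runs $I_t$ to runs $J_t$ that partition the ring. Put $Z=\bigcup_{t\in P_S}J_t$. Then $X_S=Y\cap Z$.

Each place counted by $\|Z\|$ lies between neighbours $t\in P_S$ and $t'\notin P_S$. The only edge of $C$ at $t$ is in $S$, and the one at $t'$ is not. If the edge $\{t,t'\}$ of $U_C$ is in $S$, then $t'\in\partial S$. Otherwise $t\in\partial S$. Each terminal accounts for at most two places, so $\|Z\|\le2w$. Since $|W_S|\le w+1$, the pair $(X_S,\pi_S)$ is a state.

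Every component of $C_S$ meets $W_S$. Indeed, it either equals $C$ and contains $v_0$, or it is incident with an edge of $C$ outside $S$.

We now derive $(X_S,\pi_S)$ by induction on $|S|$. If $S$ is a single edge outside $C$, this is the start state $(\emptyset,\emptyset)$. If $S=\{e\}$ with $e$ in $C$, we apply $\rho_e$. We join its conclusion with $(I_t,\{\{t\}\})$ if $e$ has a terminal end $t$, and with $(\emptyset,\emptyset)$ otherwise. In this join we keep the nodes of $W_S$.

Suppose that $S$ is split into $S_1$ and $S_2$. Every common node of $C_{S_1}$ and $C_{S_2}$ lies in $W_{S_1}\cap W_{S_2}$. Hence merging the blocks of $\pi_{S_1}$ and $\pi_{S_2}$ partitions $W_{S_1}\cup W_{S_2}$ by the components of $C_S$. The set $W_S$ is contained in this union and meets every block. So one join yields $(X_S,\pi_S)$.

For $S=E(U_C)$ we obtain $(Y,\{\{v_0\}\})$. A release gives $(Y,\emptyset)$.

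*Step 3: the deep children.* Join the states $(Y_{C'},\emptyset)$ of the deep children one at a time. Each intermediate set is closed and has $\|\cdot\|\le10k$ by Lemma 1. We arrive at $(Y_C,\emptyset)$, which completes the induction.

Finally, the terminals in a component of $Q$ form a closed union of whole rings. We can therefore join the states of the roots and obtain $s^*$.

*Algorithm.* Give $\rho_e$ the cost $c_e$ and all other rules the cost $0$. Knuth's generalization of Dijkstra's algorithm [12] finds a cheapest derivation of $s^*$ with polynomially many operations in the number of rules. By the above, it costs at most $\mathrm{OPT}(c)$. By Lemma 3, its edges are feasible. ◀

### 3.1 A formulation for non-planar graphs

The same rules work without an embedding. Call a pair of disjoint sets of terminals *separable* if the two sets lie in two node-disjoint trees of $G$. Empty trees are allowed. Let $d$ be the largest size of a set $Z\subseteq\mathfrak T$ such that $(X,Z\setminus X)$ is separable for all $X\subseteq Z$.

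► **Theorem 5.** *For any connected graph whose terminals are leaves, there is an exact linear formulation of size $|\mathfrak T|^{O(d)}n^{O(1)}$. For fixed $d$, it can be constructed and an optimum forest can be found in polynomial time.*

**Proof.** Let $\mathfrak B$ consist of all $X\subseteq\mathfrak T$ such that $(Z\cap X,Z\setminus X)$ is separable for every $Z\subseteq\mathfrak T$ with $|Z|\le d+1$. This family has VC-dimension at most $d$. By the Sauer–Shelah lemma [21], $|\mathfrak B|\le(|\mathfrak T|+1)^d$.

The same bound holds for the analogous family on any subset of $\mathfrak T$. So we can list $\mathfrak B$ by adding one terminal at a time. Separability of a bounded number of terminals can be tested in polynomial time [19].

For each non-terminal $v$, order the components $H_1,H_2,\dots$ of $G-v$. Let $Z_{v,j}$ be the set of terminals in $H_1\cup\dots\cup H_j$. Let $\mathfrak X$ consist of all sets $Z_{v,j}\setminus(X\cup X')$ with $X,X'\in\mathfrak B$. It contains every $X$ for which $(X,\mathfrak T\setminus X)$ is separable. We claim that $\mathfrak L(\mathfrak X,2)$ is exact.

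Extend a minimal feasible forest $F$ to a spanning tree, and root it at a non-terminal. Let $S_v$ be the node set of the subtree at $v$, and let $X_v=S_v\cap\mathfrak T$. We derive $(X_v,\{\{v\}\})$ from the leaves upwards. For a leaf it is a start state.

Let $v'$ be a child of $v$. If $\{v,v'\}\in F$, an edge rule and a join give $(X_{v'},\{\{v\}\})$. Otherwise no edge of $F$ leaves $S_{v'}$. Then $X_{v'}$ is closed, and a release gives $(X_{v'},\emptyset)$. It remains to join these states to the start state of $v$ in an order that stays within $\mathfrak X$.

The sets $S_{v'}$ and the set $V\setminus S_v$, if non-empty, partition $G-v$ into connected pieces, each adjacent to $v$. Order the pieces in each $H_j$ so that every final segment has a connected union, with $V\setminus S_v$ last in its component. The reverse of a graph search does this. Process the children in this order, first in $H_1$, then in $H_2$, and so on.

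While we work in $H_j$, let $B$ be the union of its unprocessed pieces. Then $B$ is connected or empty, and $V\setminus B$ is connected. So $B\cap\mathfrak T\in\mathfrak B$, and likewise $\mathfrak T\setminus X_v\in\mathfrak B$. The current set arises from $Z_{v,j}$ by removing these two sets, so it lies in $\mathfrak X$.

A release at the root gives $s^*$. The algorithm is that of Theorem 4. ◀

► **Corollary 6.** *If $G$ is cellularly embedded in a surface of Euler genus $g$ with all terminals on $k$ faces, then $d\le3k+2g$. Hence there is an exact linear formulation of size $n^{O(k+g)}$.*

**Proof.** Let $Z$ attain $d$. Drop at most one terminal per face so that each face keeps an even number, and let $e\ge d-k$ terminals remain. We may assume $e>0$. Colour them alternately around each face, and take disjoint trees for the two colours.

In each face that keeps terminals, add a node adjacent to them. Then contract the two trees. This gives an embedded bipartite multigraph with $e$ edges and at most $k+2$ nodes. Consecutive edges at a new node lead to different trees, so every face has length at least four. Euler's formula gives $e\le2(k+g)$. ◀

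## 4 Lower bounds

We reduce from binary constraint satisfaction (CSP). An instance has variables with domain $[D]$ and $m$ constraints. Each constraint consists of a pair of variables and a relation $R\subseteq[D]^2$. We assume that $D\ge2$, that no relation is empty and that every variable occurs in a constraint.

**Instances.** There are two hub nodes $u$ and $v$. For each constraint we build two copies of the following gadget, which gives $M=2m$ gadgets. Different gadgets share only $u$ and $v$. Put $L=D^2$.

- The gadget has a triangular grid on $\{0,\dots,L\}^2$. *Grid edges* join nodes that differ by $(1,0)$, $(0,1)$ or $(1,1)$.
- It has two *variable paths* $a_1,\dots,a_D$ and $b_1,\dots,b_D$, for the first and the second variable of the constraint. With $a_{D+1}=b_{D+1}=v$, the *path edges* are $\{a_i,a_{i+1}\}$ and $\{b_i,b_{i+1}\}$ for $i\in[D]$.
- *Entry edges* join $a_i$ to $(0,i)$ and $b_j$ to $(Dj,0)$, for $i,j\in[D]$.
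- For each $(i,j)\in R$, an *exit edge* joins $u$ to $z_{ij}:=(L,\,L-Dj+i)$.

One terminal set consists of $u$ and the first nodes of all variable paths. For each variable $\xi$ and each $i\in\{2,\dots,D\}$, the $i$-th nodes of all paths for $\xi$ form another terminal set.

To draw a gadget, place $a_i$ at $(-1,i)$, $b_j$ at $(Dj,-1)$, $v$ at $(-3,-3)$ and $u$ at $(L+1,0)$, and use straight edges. The drawing is plane, both variable paths lie on one inner face, and both hubs lie on the outer face. We can thus glue the gadgets side by side at $u$ and $v$. The result is a plane graph with $O(mD^4)$ nodes whose terminals lie on at most $2m+1$ faces.

**Costs.** On the grid, define three linear functions with sum zero:
$$\psi_1(\alpha,\beta)=2\alpha-\beta,\qquad\psi_2(\alpha,\beta)=2\beta-\alpha,\qquad\psi_3(\alpha,\beta)=-\alpha-\beta.$$
We use them as Viviani's theorem is used in the classical proof that the Fermat point is optimal. Each cost is the sum of a leading part and a residual part.

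| edge | leading part | residual part |
|---|---|---|
| $\{a_i,a_{i+1}\}$, $\{b_i,b_{i+1}\}$ | $\Lambda$ | $-i$ |
| entry edge at $a_i$ | $\Lambda+\mu$ | $\psi_1(0,i)-i$ |
| entry edge at $b_j$ | $\Lambda+\mu$ | $\psi_2(Dj,0)-j$ |
| exit edge at $z_{ij}$ | $\mu$ | $\psi_3(z_{ij})$ |
| grid edge | $0$ | $2$ |

Let $\sigma$ be the sum of the absolute values of all residual parts in the graph. Put $\mu=\sigma+1$ and $\Lambda=(3M+1)\mu$. All costs are positive integers bounded by a polynomial in $m$ and $D$. Define
$$\Gamma:=M\bigl(2D\Lambda+3\mu-D(D+1)\bigr).$$

Each CSP solution defines a *canonical forest*. In a gadget whose variables have the values $(i,j)$, this forest contains

- all path edges except $\{a_i,a_{i+1}\}$ and $\{b_j,b_{j+1}\}$,
- the entry edges at $a_i$ and $b_j$, and the exit edge at $z_{ij}$,
- the three straight grid paths from $(Dj,i)$ to $(0,i)$, $(Dj,0)$ and $z_{ij}$.

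If a variable has value $i$, the first $i$ nodes of each of its paths are connected to $u$ and the others to $v$. So canonical forests are feasible.

► **Lemma 7.** *Every feasible forest costs at least $\Gamma$. Equality holds exactly for the canonical forests.*

**Proof.** Let $F$ be feasible with $c(F)\le\Gamma$. We show that $F$ is canonical and costs $\Gamma$. Call the path edges and entry edges *heavy*, and call the entry and exit edges *ports*.

*Heavy edges.* Each terminal set meets two different gadgets, so $F$ connects every terminal to $u$ or $v$. Fix a variable path and contract all nodes outside it to a single node. The heavy edges of $F$ at this path connect the resulting $D+1$ nodes, so there are at least $D$ of them.

If $F$ had more than $2DM$ heavy edges, it would cost at least $(2DM+1)\Lambda-\sigma>\Gamma$. So each variable path has exactly $D$, and they form a tree after the contraction. Thus no path in $F$ enters a variable path and leaves it again. In particular, $F$ does not connect $u$ and $v$.

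*Ports.* In each gadget, $a_1$ and $b_1$ must reach $u$ without passing through $v$. This requires an entry edge on each variable path and an exit edge. If $F$ had more than $3M$ ports, it would cost at least $2DM\Lambda+(3M+1)\mu-\sigma>\Gamma$. So each gadget has exactly three ports, and the leading parts sum to $M(2D\Lambda+3\mu)$.

*Residual parts.* Fix a gadget. Let its ports be at $a_i$, $b_j$ and $z_{i'j'}$, with grid ends $p_1=(0,i)$, $p_2=(Dj,0)$ and $p_3=z_{i'j'}$. Each variable path misses exactly one path edge, say $\{a_I,a_{I+1}\}$ and $\{b_J,b_{J+1}\}$. Since $a_1$ and $b_1$ reach their entry edges, $I\ge i$ and $J\ge j$. If $F$ has $\lambda$ grid edges in the gadget, its residual cost there is
$$-D(D+1)+(I-i)+(J-j)+\Bigl(2\lambda+\sum_{s=1}^3\psi_s(p_s)\Bigr).\tag{2}$$

These grid edges connect $p_1,p_2,p_3$. So they contain three edge-disjoint paths from these nodes to a common node $p$. One grid step increases $\psi_s$ by at most $2$. Equality holds only for the step $(1,0)$ if $s=1$, the step $(0,1)$ if $s=2$, and the step $(-1,-1)$ if $s=3$. Therefore
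$$2\lambda\ \ge\ \sum_{s=1}^3\bigl(\psi_s(p)-\psi_s(p_s)\bigr)=-\sum_{s=1}^3\psi_s(p_s).$$

It follows that (2) is at least $-D(D+1)$. Since $c(F)\le\Gamma$, equality holds in every gadget. Hence $I=i$ and $J=j$, the three paths are straight in the stated directions, and there is no other grid edge.

The first two paths give $p=(Dj,i)$. The third gives $Dj-i=Dj'-i'$. As $i,i'\in[D]$, we conclude that $(i,j)=(i',j')\in R$.

*Consistency.* On each variable path, the nodes up to the entry edge are connected to $u$, and the others to $v$. The hubs lie in different components. So the terminal sets force all paths for one variable to have the same entry index. These indices form a CSP solution, and $F$ is its canonical forest.

Conversely, (2) shows that every canonical forest costs exactly $\Gamma$. ◀

**Algorithms cannot be much faster.** Marx [16] proved that, under the ETH, binary CSPs with $m$ constraints cannot be decided in time $f(m)D^{o(m/\log m)}$ for any computable $f$. See [10] for this form of the statement.

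► **Theorem 8.** *Unless the ETH fails, the Steiner forest problem in plane graphs with terminals on $k$ given faces cannot be solved in time $f(k)n^{o(k/\log k)}$ for any computable $f$. This holds even for unit costs. Here $K$ is part of the input.*

**Proof.** By Lemma 7, the CSP has a solution if and only if the optimum is $\Gamma$. Replace each edge $e$ by a path of $c_e$ unit-cost edges. This preserves the optimum and the faces that contain the terminals. The instance has size polynomial in $m$ and $D$, and $k\le2m+1$. ◀

**Formulations cannot be much smaller.** The *psd rank* of a non-negative matrix $A$ is the least $r$ such that $A_{ij}=\operatorname{tr}(P_iQ_j)$ for positive semidefinite $r\times r$ matrices $P_i,Q_j$. For $h\colon\{0,1\}^q\to\mathbb R_{\ge0}$, let $\deg_{sos}(h)$ be the least $t$ such that $h$ agrees on $\{0,1\}^q$ with a sum of squares of polynomials of degree at most $t/2$. We use three known results.

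**(F1)** [6, 7] Suppose that a polytope is the projection of a semidefinite formulation of size $r$. Then every matrix of slacks of valid inequalities at its vertices has psd rank at most $r+1$.

**(F2)** [8, 23] There are constants $\Delta\in\mathbb N$ and $\delta>0$ with the following property. For every large $q$, there is an unsatisfiable system of at most $\Delta q$ equations modulo 2, each in three of $q$ variables, whose sum-of-squares relaxation of degree $\delta q$ satisfies all equations. Consequently, the number of violated equations minus one is a non-negative function $h$ with $\deg_{sos}(h)\ge\delta q$.

**(F3)** [13, Theorem 1.8] If $\deg_{sos}(h)=t+2$, then there is a constant $C>0$ such that the following holds for all $N\ge2q$. The matrix with entries $h(z_S)$, for $z\in\{0,1\}^N$ and $S\subseteq[N]$ with $|S|=q$, has psd rank at least $C(N/\log N)^{t/4}$.

► **Theorem 9.** *There is a constant $\gamma>0$ such that the following holds for every sufficiently large fixed $k$. There are plane Steiner forest instances with arbitrarily many nodes $n$ and with terminals on at most $k$ faces for which every exact linear or semidefinite formulation has size at least $n^{\gamma k}$.*

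**Proof.** Put $q=\lfloor(k-1)/(6\Delta)\rfloor$, and take the system and the function $h$ from (F2). For large $N$ we build a CSP with $D=N^3$.

For every $\ell\in[q]$ that occurs in the system, there is a variable $\xi_\ell$ with values in $[N]$. For every equation $\varepsilon$, on the variables $\ell_1,\ell_2,\ell_3$ say, there is a variable $\eta_\varepsilon$ with values in $[N]^3$, which we identify with $[D]$. Three binary constraints enforce $\eta_\varepsilon=(\xi_{\ell_1},\xi_{\ell_2},\xi_{\ell_3})$. Every choice of the $\xi_\ell$ in $[N]$ extends to exactly one solution, and there are no other solutions.

The resulting Steiner forest instance has $n=O(qN^{12})$ nodes. Its terminals lie on at most $6\Delta q+1\le k$ faces.

Take an exact formulation of size $r$ and add the equation $c^Tx=\Gamma$. By exactness, each point of its projection dominates a convex combination of feasible forests. Since $c>0$, Lemma 7 shows that the point is a convex combination of canonical forests. All canonical forests are minimal and so belong to the projection. Hence the projection is their convex hull $\Pi$.

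Fix one variable path for each $\eta_\varepsilon$. Let $x_{\varepsilon,\tau}$ be the coordinate of its entry edge for the value $\tau\in[N]^3$. In a canonical forest, $x_{\varepsilon,\tau}=1$ if and only if $\eta_\varepsilon=\tau$. For $z\in\{0,1\}^N$, consider the inequality
$$\sum_\varepsilon\ \sum_{\tau:\ (z_{\tau_1},z_{\tau_2},z_{\tau_3})\text{ violates }\varepsilon}x_{\varepsilon,\tau}\ \ge\ 1.\tag{3}$$
At a canonical forest, its left-hand side counts the equations violated by the assignment $\ell\mapsto z_{\xi_\ell}$. The system is unsatisfiable, so (3) is valid for $\Pi$.

For $S=\{i_1<\dots<i_q\}$, the slack of (3) at the forest with $\xi_\ell=i_\ell$ is $h(z_S)$. By (F1) and (F3),
$$r+1\ge C(N/\log N)^{(\delta q-2)/4}.$$
For large $k$ we have $(\delta q-2)/4>\delta q/5$ and $q\ge k/(7\Delta)$. So for all large $N$,
$$r\ge n^{\delta q/60}\ge n^{\gamma k},\qquad\text{where }\gamma=\delta/(420\Delta).\qquad◀$$

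Since $K\le n$, the size bound in Theorem 4 cannot be replaced by $f(k)K^{o(k)}n^{o(k)}$ for any function $f$.

## 5 Conclusion

In plane graphs with terminals on $k$ faces, choosing the components of a Steiner forest adds a factor of $(2K)^{O(k)}$ to the Steiner tree bound $2^{O(k)}n^{O(\sqrt k)}$. For exact formulations, the exponent of this factor is optimal up to a constant, even if semidefinite constraints are allowed.

Two gaps remain. The lower bound for algorithms loses a factor of $\log k$ in the exponent. Our reduction is linear in the parameter, so any improvement for sparse CSPs would carry over. Also, the factor $n^{O(\sqrt k)}$ is necessary for algorithms under the ETH already when $K=1$ [11], but we have not proved a corresponding unconditional bound for formulations.
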